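\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Klqr}{K_{\mathrm{lqr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Multitask LQG Control: Global Convergence to the Best Common Controller}
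\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multitask linear quadratic Gaussian (LQG) control, in which one controller that feeds back the last $p$ inputs and outputs is trained on $N$ noisy, partially observed systems. The existing policy gradient guarantee bounds each task's optimality gap by a heterogeneity term, and it is proved for a lifted model of the closed loop. We analyze the closed loop itself. For tasks of heterogeneity $\epsilon$, plain policy gradient with Gaussian exploration converges linearly to the optimal average cost over linear time-invariant controllers of all orders, up to an error that is exponentially small in $p$. It suffices that $\epsilon^2(1+N\Delta)$ be small, where $\Delta$ is the initial optimality gap. This threshold does not depend on $p$, and for two tasks it is sharp up to a constant. We also determine the task-specific gaps to leading order, prove stability on unseen tasks, and obtain an excess population cost with sampling error $\epsilon^2/N$.
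\end{abstract}

\section{Introduction}

A controller deployed on a fleet has to work on many systems that are similar but not identical. Multitask policy gradient trains such a controller by descending the average cost of a sample of systems. When the systems are noisy and only their outputs are measured, the basic model for this procedure is multitask linear quadratic Gaussian (LQG) control.

Toso, Fallah, Stamouli, Pappas, and Anderson \cite{toso} study this problem for controllers that act on a finite input-output history. Their main result \cite[Theorem V.2]{toso} assumes low heterogeneity. It bounds the asymptotic optimality gap of task $i$ by $3b_i/\gamma_i$, where $b_i$ is a bisimulation-based measure evaluated along the iterates and $\gamma_i$ is a gradient dominance coefficient.

Three questions remain. First, the bound does not say whether policy gradient solves the multitask problem, since the entire cost of sharing a controller lies within its error term. Second, stability and gradients are computed in \cite{toso} for a lifted state-feedback model, whose cost can differ arbitrarily from that of the history controller (Remark \ref{rem:lift}). Third, the generalization bound \cite[Theorem VI.1]{toso} assumes that the learned controller stabilizes unseen tasks with bounded cost. We address all three.

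\medskip\noindent\textbf{Contributions.} Let $\epsilon$ be the heterogeneity, $p$ the history length, $\Delta$ the average initial optimality gap, and $\sigma$ the level of exploration noise used in training. All results concern the actual closed loop.

\noindent$\bullet$ Policy gradient converges linearly to the best average cost attainable by a common linear time-invariant controller of any order, up to an error exponentially small in $p$ (Theorem \ref{thm:main}). When exploration is switched off, the additional suboptimality is of order at most $\sigma^4\epsilon^4$, and $\sigma>0$ is arbitrary.

\noindent$\bullet$ The condition $\epsilon^2(1+N\Delta)\le c$ suffices, with $c$ independent of $p$ and $\sigma$. For two tasks it is sharp up to the value of $c$ (Proposition \ref{prop:sharp}). We also give a second sufficient condition that does not involve $N$.

\noindent$\bullet$ We replace the upper bound on the task-specific gap by a two-sided estimate. Its leading term is computable before training, from the tasks' own LQG controllers.

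\noindent$\bullet$ The learned controller stabilizes every task in the support of the distribution. The sampling error in its excess cost is of order $\epsilon^2/N$, whatever the number of controller parameters (Theorem \ref{thm:gen}).

Complete proofs appear in the appendix.

\medskip\noindent\textbf{Related Work.} For the fully observed linear quadratic regulator (LQR), the analysis of \cite{fazel} was extended to several tasks in \cite{wang,stamouli}, with a heterogeneity bias. Fujinami et al.\ \cite{fuj25} removed the bias from the average cost under small heterogeneity and proved a sampling error of order $N^{-1/2}$. Linearly convergent stochastic and federated versions followed \cite{nguyen,lee}. Besides \cite{toso}, the closest work is \cite{fuj26}, which treats finite impulse response controllers for fully observed systems. There the comparison is with controllers of the same memory, the initial cost must be within a factor $8$ of optimal, and the admissible heterogeneity shrinks with the memory. Its authors note the last point as a limitation \cite[Remark III.4]{fuj26}. Case (a) of our main theorem has none of these restrictions and allows partial observations.

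For a single LQG task, the landscape of dynamic controllers is studied in \cite{tang,zheng}, and the lifted model comes from \cite{fallah}. Sadamoto and Tanaka \cite{sadamoto} optimize history controllers directly and reach approximate stationary points. Like them, we add a small noise during training. Our coordinates are a form of the Youla parameter, and our lower bound uses the classical link between simultaneous stabilization and interpolation by units \cite{vidyasagar}. The idea of testing a gradient against the generator of dilations is borrowed from Pohozaev's identity for elliptic equations \cite{pohozaev}.

\medskip\noindent\textbf{Notation.} The variable $q$ stands for the unit delay. A function on the unit circle is written $f=\sum_{k\in\mathbb Z}f[k]q^k$, with real matrices $f[k]$. It is causal if $f[k]=0$ for $k<0$, and strictly causal if also $f[0]=0$. We write $\Pi f$ for the strictly causal part, $f^{>}$ for the part with lags $k>p$, $f^*$ for the pointwise conjugate transpose, and $|f|$ for the pointwise Frobenius norm. The $L^s$ norm of $|f|$ for the uniform probability measure is $\|f\|_s$, and $\ip fg=\sum_k\operatorname{tr}f[k]^\top g[k]$. Finally,
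\[
\partial f:=q\frac{df}{dq},\qquad \|f\|_{[s]}:=\sum_k s^{|k|}\|f[k]\|_F,\qquad \|f\|_{\cD}^2:=\sum_k\max(1,|k|)\,\|f[k]\|_F^2 .
\]
The norms $\|\cdot\|_{[s]}$ with $s\ge1$ are submultiplicative.

\section{Setup}

An LQG task $\cT=(A,B,C,W,V,Q,R)$ consists of a system and a cost,
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad
\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}\big(y_t^\top Qy_t+u_t^\top Ru_t\big).
\]
Here $w_t$ and $v_t$ are independent Gaussian white noises with covariances $W\succeq0$ and $V\succ0$, and $Q\succeq0$, $R\succ0$. All tasks have $n_u$ inputs and $n_y$ outputs, while their state dimensions may differ. A subscript $i$ marks the quantities of task $i$. We omit it while discussing a single task.

\begin{assumption}
In every task, $(A,B)$ and $(A,W^{1/2})$ are stabilizable and $(A,Q^{1/2}C)$ is detectable.
\end{assumption}

\noindent\textbf{Policy.} Put $\zeta_t:=(u_t,y_{t+1})$ and $\cW:=\operatorname{diag}(R,Q)$. A \emph{controller} is a strictly causal $K$ with $\|K\|_{[1]}<\infty$. It acts by
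\begin{equation}\label{eq:policy}
u_t=-\sum_{k\ge1}K[k]\,\zeta_{t-k}+\sigma\eta_t,
\end{equation}
where $\eta_t$ is an independent standard Gaussian white noise and $\sigma\in[0,1]$. We write $J^\sigma(K)$ for the steady-state cost of \eqref{eq:policy} and drop the superscript when $\sigma=0$. The optimal LQG cost is $J^\star$.

A controller has \emph{history length $p$} if $K[k]=0$ for $k>p$. These are the controllers $u_t=-\widetilde Kz_{t,p}$ of \cite{toso}, with the columns reordered. The full class also contains every stabilizing linear time-invariant controller of finite order, written through a left coprime factorization \cite{vidyasagar}.

\medskip\noindent\textbf{The closed loop.} Let $P$ and $\widetilde\Sigma$ be the stabilizing solutions of the control and filter Riccati equations, with data $(A,B,C^\top QC,R)$ and $(A^\top,C^\top,W,V)$. Define
\begin{gather*}
\Lambda:=R+B^\top PB,\quad \Klqr:=\Lambda^{-1}B^\top PA,\quad \Upsilon:=C\widetilde\Sigma C^\top+V,\quad L:=\widetilde\Sigma C^\top\Upsilon^{-1},\quad F:=(I-LC)A,\\
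S(q):=q(I-qF)^{-1}\big[(I-LC)B\ \ L\big],\qquad E(q):=\Upsilon^{-1/2}\big([-CB\ \ I]-CA\,S(q)\big).
\end{gather*}
The Kalman estimate is $\hat x=S\zeta$, the normalized innovation is $e=E\zeta$, and the optimal controller is $K^\star:=\Klqr S$. Stacking \eqref{eq:policy} and $e=E\zeta$ gives
\[
\cA(K)\zeta=D_\sigma\begin{bmatrix}\eta\\ e\end{bmatrix},\qquad
\cA(K):=\begin{bmatrix}[I\ \ 0]+K\\ E\end{bmatrix},\qquad D_\sigma:=\operatorname{diag}(\sigma I,I).
\]

\begin{definition}[Stabilizing controller]\label{def:stab}
A controller $K$ stabilizes the task if $\cA(K)$ is invertible for all $|q|\le1$. We then set $\Phi(K):=\cA(K)^{-1}$ and let $G(K)$ be its first $n_u$ columns.
\end{definition}

By Wiener's lemma, $\Phi(K)$ is causal with summable coefficients. The next lemma restates classical LQG facts in this notation.

\begin{lemma}\label{lem:lqg}
For finite history length, Definition \ref{def:stab} is equivalent to Schur stability of the closed loop formed by the system and the stored history. The controller $K^\star$ is stabilizing. Every stabilizing $K$ satisfies
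\begin{equation}\label{eq:cost}
J^\sigma(K)=\|\cW^{1/2}\Phi(K)D_\sigma\|_2^2=J^\star+\sigma^2\operatorname{tr}\Lambda+\|\Lambda^{1/2}(K-K^\star)\Phi(K)D_\sigma\|_2^2 .
\end{equation}
At $K=K^\star$ we have $G^*\cW G=\Lambda$ and $\Pi[G^*\cW\Phi]=0$, and the poles of $\cA$ and $\Phi$ are reciprocals of eigenvalues of $F$ or $A-B\Klqr$.
\end{lemma}

\begin{remark}[The lifted model]\label{rem:lift}
Let $S_p$ collect the first $p$ coefficients of $S$. The stability test and the gradient formula in \cite{toso} are those of the policy $u_t=-\widetilde KS_p^\dagger\hat x_t$, which is in general not \eqref{eq:policy}. For example, take $A=0$ and $B=C=W=V=1$, so that $\hat x_t=(u_{t-1}+y_t)/2$. The controller $u_t=k(y_t-u_{t-1})$ has $\widetilde KS_p^\dagger=0=\Klqr$, so it is optimal in the lifted model. Its actual optimality gap is $2k^2(Q+R)$, because $u_t=k(w_{t-1}+v_t)$. For one task, \cite{fallah} excludes such controllers by restricting $\widetilde K$ to the row space of $S_p$. For several tasks these row spaces generally differ.
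\end{remark}

\noindent\textbf{Task heterogeneity.} Fix a reference task $\cT_\circ$, for instance a nominal model or one of the training tasks. Fix $r>1$ such that the spectral radii of its matrices $F$ and $A-B\Klqr$ are less than $r^{-2}$.

\begin{definition}[Admissible task]
Task $i$ is $\epsilon$-admissible if $\|E_i-E_\circ\|_{[r^2]}+\|\cW_i-\cW_\circ\|_F\le\epsilon$.
\end{definition}

This distance does not depend on state coordinates. Near $\cT_\circ$ it is at most a constant times the distance between the parameters, because stabilizing Riccati solutions are analytic in their data. Dynamics, noise covariances, and cost matrices may all vary.

From now on every task is $\epsilon$-admissible. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(\cT_\circ,r)$, and $f=O(s)$ means $\|f\|_{[r^2]}\lesssim s$. The letter $c$ denotes a sufficiently small constant of the same kind, and we assume $0<\epsilon\le c$.

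\medskip\noindent\textbf{Multitask LQG problem.} For a probability measure $\mu$ on tasks, let $J_\mu^\sigma:=\E_{i\sim\mu}J_i^\sigma$. Its infimum is always taken over all controllers, of any history length, that stabilize $\mu$-almost every task. Let $\cS$ be a training set of $N$ tasks with empirical measure $\hat\mu$, and put $\hat J^\sigma:=J^\sigma_{\hat\mu}$. We study the iteration
\begin{equation}\label{eq:pg}
K_{n+1}=K_n-\alpha\nabla\hat J^\sigma(K_n)
\end{equation}
over controllers of history length $p$. The gradient is taken with respect to $K[1],\dots,K[p]$ and is identified with a polynomial in $q$.

\medskip\noindent\textbf{Goal.} We want to identify the best common controller, to show that \eqref{eq:pg} reaches its cost, and to determine the performance of the result on each seen or unseen task.

\section{Closed-Loop Coordinates}\label{sec:coord}

We first construct a candidate for the best common controller. For $K$ near $K_\circ^\star$, define
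\[
[a_i\ \ b_i]:=E_\circ\Phi_i=[0\ \ I]+(E_\circ-E_i)\Phi_i,\qquad M_i:=G_i^*\cW_iG_i,\qquad
\Psi_i^\sigma(K):=\Pi\left[G_i^*\cW_i\Phi_i\begin{bmatrix}I&\sigma^2a_i^*\\0&b_i^*\end{bmatrix}\right],
\]
with all factors evaluated at $K$. Put $\Psi_\mu^\sigma:=\E_{i\sim\mu}\Psi_i^\sigma$. The equation $\Psi_\mu^\sigma=0$ expresses stationarity of $J_\mu^\sigma$, scaled so that it does not degenerate as $\sigma\to0$.

\begin{lemma}\label{lem:fixed}
There is a ball $\cB=\{K:\|K-K_\circ^\star\|_{[r^2]}\le c_*\epsilon\}$ of controllers, with $c_*\lesssim1$, such that for all $\mu$ and all $\sigma\in[0,1]$:
\begin{enumerate}
\item[(i)] Every $K\in\cB$ stabilizes every admissible task. On $\cB$, the functions $\Phi_i$ and $\Phi_i^{-1}$ are $O(1)$, while $a_i$, $b_i-I$, $M_i-\Lambda_\circ$, and $\Psi_i^\sigma$ are $O(\epsilon)$.
\item[(ii)] $\Psi_\mu^\sigma$ has a unique zero $K_\mu^\sigma$ in $\cB$, and $\|K-K_\mu^\sigma\|_2\lesssim\|\Psi_\mu^\sigma(K)\|_2$ for all $K\in\cB$.
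\end{enumerate}
\end{lemma}

Fix $\mu$ and $\sigma$. When no argument is shown, $\Phi_i,G_i,a_i,b_i,M_i,\Psi_i^\sigma$ are evaluated at $K_\mu^\sigma$. Set
\[
Z:=\Phi_\circ D_\sigma,\qquad \tau_i:=\begin{bmatrix}0\\a_i\end{bmatrix},\qquad T_i:=\begin{bmatrix}I&0\\ \sigma a_i&b_i\end{bmatrix},\qquad \Sigma_i:=T_iT_i^*,\qquad g_i:=-2\Psi_i^\sigma D_\sigma .
\]
Then $\tau_i$, $\Sigma_i-I$, and $g_i$ are $O(\epsilon)$, and $\E_{i\sim\mu}g_i=0$. We describe any controller $K$ that stabilizes task $i$, however far it is from $\cB$, by the strictly causal functions
\[
\delta:=K-K_\mu^\sigma,\qquad X_i:=(I+\delta G_i)^{-1}\delta,\qquad \xi_i:=X_iZ .
\]

\begin{lemma}\label{lem:coord}
If $K$ stabilizes tasks $i$ and $j$, then
\begin{align}
J_i^\sigma(K)-J_i^\sigma(K_\mu^\sigma)&=\ip{g_i}{\xi_i}+\ip{M_i\xi_i\Sigma_i}{\xi_i},\label{eq:quad}\\
\xi_i-\xi_j&=\xi_i(\tau_j-\tau_i)\xi_j.\label{eq:resolvent}
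\end{align}
If $K$ stabilizes $\mu$-almost every task, then
\begin{equation}\label{eq:growth}
J_\mu^\sigma(K)-J_\mu^\sigma(K_\mu^\sigma)\asymp\E_{i\sim\mu}\|\xi_i\|_2^2 .
\end{equation}
\end{lemma}

Thus each cost is exactly quadratic in its own coordinate. The nonconvexity of the multitask problem comes from the coupling \eqref{eq:resolvent}.

\section{A Common Descent Direction for Multitask LQG}\label{sec:descent}

Take $\mu=\hat\mu$ and $\sigma>0$. We need one change of the controller that shrinks all the $\xi_i$ together. A cost bound alone does not prevent $\xi_i$ from having narrow resonance peaks, and near such peaks the tasks behave very differently. However, damping the coefficient at lag $k$ at a rate proportional to $k$ flattens the peaks of every task at once. This leads to the direction $-U$, where
\begin{equation}\label{eq:direction}
U:=\partial\delta+\delta\Omega,\qquad \Omega:=(\partial\Phi_\circ)\Phi_\circ^{-1}.
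\end{equation}

\begin{lemma}[Dilation identity]\label{lem:dilation}
Let $K$ have finite history length and stabilize task $i$. The derivative of $\xi_i$ with respect to $K$ in the direction $U$ equals $\partial\xi_i+\xi_i(\partial\tau_i)\xi_i$.
\end{lemma}

The second term carries a factor $\epsilon$, and an interpolation inequality controls it without any bound on the peaks. The result is the following substitute for gradient dominance. Write
\[
f(K):=\hat J^\sigma(K)-\hat J^\sigma(K_{\hat\mu}^\sigma),\qquad Y(K):=1+\|\delta\|_\cD^2 .
\]

\begin{lemma}\label{lem:key}
There are $c_1\in(0,1]$ and $\kappa\ge1$, with $c_1\asymp1$ and $\kappa\asymp\sigma^{-2}$, for which the following holds. Given $m,\beta>0$ with $\epsilon(1+\beta)\le c$, there is $C_1\ge1$, depending only on $(\cT_\circ,r,\sigma,m,\beta)$, such that
\begin{equation}\label{eq:key}
\ip{\nabla\hat J^\sigma(K)}{\partial\delta}\ \ge\ c_1f(K)-\kappa Y(K)\|\nabla\hat J^\sigma(K)\|_2^2-C_1r^{-2p}
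\end{equation}
whenever $K$ has history length $p\ge C_1$, stabilizes all tasks in $\cS$, and satisfies $\|\delta\|_\cD\le m$ and $\max_{i\in\cS}\|\xi_i\|_2\le\beta$.
\end{lemma}

The left side of \eqref{eq:key} is half the rate at which gradient descent decreases $Y$. The inequality therefore also keeps the iterates from placing much weight on distant lags, so that no regularizer is needed.

\section{Policy Gradient Bounds}

The price that a task pays for sharing a controller is given by the next quantity.

\begin{definition}[Action heterogeneity]
Let $\bar K:=\frac1N\sum_{j\in\cS}K_j^\star$. For any admissible task $i$, let
\[
h_i:=\|\Lambda_i^{1/2}(\bar K-K_i^\star)\Phi_i(K_i^\star)D_0\|_2 .
\]
\end{definition}

To interpret $h_i$, run task $i$ under its own optimal controller and feed the resulting history to the optimal controllers of all training tasks. Then $h_i^2$ is the $\Lambda_i$-weighted mean square difference between their average action and the action taken.

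\begin{theorem}[Algorithm-independent Bound]\label{thm:indep}
For every $\mu$ and every $\sigma\in[0,1]$, the controller $K_\mu^\sigma$ is a global minimizer of $J_\mu^\sigma$. Moreover,
\begin{equation}\label{eq:close}
\|K_\mu^\sigma-K_\mu^0\|_2\lesssim\sigma^2\epsilon^2,\qquad \|K_{\hat\mu}^\sigma-\bar K\|_2\lesssim\epsilon^2 ,
\end{equation}
and every admissible task satisfies $h_i\lesssim\epsilon$ and $\big|(J_i(K_{\hat\mu}^0)-J_i^\star)^{1/2}-h_i\big|\lesssim\epsilon^2$.
\end{theorem}

\begin{proof}
Global optimality is \eqref{eq:growth}. The remaining claims are derived from Lemma \ref{lem:fixed}(ii) in Section \ref{app:pg}.
\end{proof}

\begin{theorem}[Algorithm-dependent Bound]\label{thm:main}
There is $c>0$, depending only on $(\cT_\circ,r)$, with the following property. Let $\sigma\in(0,1]$. Let $K_0$ have history length $p$, stabilize all tasks in $\cS$, and satisfy
\[
\frac1N\sum_{i\in\cS}\big(J_i^\sigma(K_0)-J_i^\sigma(K_i^\star)\big)\le\Delta,\qquad \|K_0\|_\cD\le m_0,
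\]
for some $\Delta,m_0>0$. Suppose that $p\ge\Gamma$, that $0<\alpha\le1/(\Gamma p^3)$, and that either
\[
\text{\rm(a)}\quad \epsilon^2(1+N\Delta)\le c\qquad\text{or}\qquad\text{\rm(b)}\quad \epsilon p\le1/\Gamma .
\]
Here $\Gamma$ is a sufficiently large constant that depends only on $(\cT_\circ,r,\sigma,\Delta,m_0)$ and, in case {\rm(a)}, on $N$. Then every controller on the segments $[K_n,K_{n+1}]$ generated by \eqref{eq:pg} stabilizes all tasks in $\cS$, and
\begin{equation}\label{eq:rate}
\hat J^\sigma(K_n)-\inf\hat J^\sigma\le\Gamma\big(e^{-\alpha n/(\Gamma p)}+r^{-2p}\big)\qquad\text{for all }n\ge0 .
\end{equation}
For $n\ge\Gamma p^2/\alpha$, the controller $K_n$ stabilizes every admissible task $i$, and without exploration it satisfies
\begin{align}
\hat J(K_n)-\inf\hat J&\lesssim\sigma^4\epsilon^4+\Gamma r^{-2p},\label{eq:deploy}\\
\big|(J_i(K_n)-J_i^\star)^{1/2}-h_i\big|&\lesssim\epsilon^2+\Gamma r^{-p}.\label{eq:taskgap}
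\end{align}
\end{theorem}

\begin{proof}
Lemma \ref{lem:key} shows that $Ye^{6\kappa f}$ decreases along the iterates until $f$ is of order $r^{-2p}$. This bounds $Y$ independently of $p$, which in turn keeps the lemma applicable. Section \ref{app:pg} gives the full argument.
\end{proof}

Padding $K_0$ with zeros changes neither $\Delta$ nor $m_0$, so the condition $p\ge\Gamma$ can always be met. In case (a), with the largest allowed step size, accuracy $\varepsilon$ in \eqref{eq:rate} needs a history of order $\log(1/\varepsilon)$ and a number of iterations of order $\log^5(1/\varepsilon)$. By \eqref{eq:cost}, the initial gap is nondecreasing in $\sigma$. Hence if (a) holds at $\sigma=1$, it holds for every $\sigma$, and \eqref{eq:deploy} can be made arbitrarily small by choosing first $\sigma$ and then $p$. At fixed heterogeneity, no bias remains in the average LQG cost.

For individual tasks, \eqref{eq:taskgap} shows that the gap equals $h_i^2$ to leading order whenever $h_i$ dominates $\epsilon^2+\Gamma r^{-p}$. By Theorem \ref{thm:indep}, the best common controller has the same gap to that order.

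\begin{remark}[Comparison of hypotheses]
As in \cite[Theorem V.2]{toso}, gradients are exact. We impose no stability margin, controllability margin, or heterogeneity bound over a set of controllers. In exchange, we train with exploration noise and measure heterogeneity by $\epsilon$. We do not claim that our conditions follow from the bisimulation condition of \cite{toso}, which refers to the lifted model. The constant $\Gamma$ produced by our proof is exponential in $\Delta/\sigma^2$.
\end{remark}

The dependence on $\Delta$ in condition (a) cannot be improved.

\begin{proposition}[Sharpness]\label{prop:sharp}
There are a reference task, with $r=2$, and a number $\bar c$ such that the following holds for all $\epsilon,\sigma\in(0,1]$. There are two $\epsilon$-admissible tasks with the same optimal controller, and a common stabilizing $K_0$ of history length $48$ with $\Delta\le\bar c/\epsilon^2$, such that
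\[
\hat J^\sigma(K)-\inf\hat J^\sigma\ge\frac1{\bar c\,\epsilon^2}
\]
for every $K$ joined to $K_0$ by a polygonal path of common stabilizing controllers, of any history length.
\end{proposition}

\begin{proof}
An integer invariant separates $K_0$ from all controllers of low cost. It is constructed in Section \ref{app:pg}.
\end{proof}

Consequently, Theorem \ref{thm:main} fails for $N=2$, even for arbitrarily small $\epsilon$, if the constant in (a) is replaced by $1+2\bar c$.

\section{Generalization Guarantees}

Suppose now that $\cS$ is drawn i.i.d.\ from a distribution $\cP$ supported on $\epsilon$-admissible tasks.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Fix $\sigma\in(0,1]$ and $\nu\in(0,1)$. With probability at least $1-\nu$ over $\cS$, the following is true. If the hypotheses of Theorem \ref{thm:main} hold and $n\ge\Gamma p^2/\alpha$, then $K_n$ stabilizes every task in the support of $\cP$, and
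\begin{align}
J_\cP(K_n)-\inf J_\cP&\lesssim\frac{\epsilon^2\log(4/\nu)}N+\sigma^4\epsilon^4+\Gamma r^{-2p},\label{eq:excess}\\
|J_\cP(K_n)-\hat J(K_n)|&\lesssim\epsilon\sqrt{\frac{\log(4/\nu)}N}+\Gamma r^{-p}.\label{eq:gengap}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:fixed}(ii), the distance between the empirical and population minimizers is controlled by one average of independent vectors in a Hilbert space. See Section \ref{app:gen}.
\end{proof}

\begin{remark}
Bound \eqref{eq:gengap} is the counterpart of \cite[Theorem VI.1]{toso}. It holds for the training cost itself, with no validation set and no assumption on the out-of-sample behavior of $K_n$. Its sampling term also vanishes with the heterogeneity. The sampling term in \eqref{eq:excess} decays as $1/N$, compared with $N^{-1/2}$ for LQR in \cite[Theorem V.1]{fuj25}, and it does not grow with $p$.
\end{remark}

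\section{Conclusions and Future Work}

With a long enough history and some exploration, policy gradient solves the multitask LQG problem under a heterogeneity condition that is independent of the history length and sharp in the initial gap. To leading order, each task loses only the disagreement between its own optimal action and the average one.

Condition (a) is uniform in $p$ and condition (b) is uniform in $N$. We do not know whether a single condition can be uniform in both. It also remains open whether $\Gamma$ can be made polynomial in $\Delta/\sigma^2$, and how the rate changes when gradients are estimated from trajectories.

\section{Appendix Roadmap}

Section \ref{app:aux} collects general inequalities and proves Lemma \ref{lem:lqg}. Section \ref{app:coord} proves the lemmas of Sections \ref{sec:coord} and \ref{sec:descent}. Section \ref{app:pg} proves the two optimality bounds and their sharpness, and Section \ref{app:gen} proves the generalization bound.

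\section{Auxiliary Results}\label{app:aux}

We use the following inequalities without comment:
\[
\|af\|_\cD,\ \|fa\|_\cD\lesssim\|a\|_{[r]}\|f\|_\cD,\quad \|\partial a\|_{[r]}\lesssim\|a\|_{[r^2]},\quad |\ip f{\partial g}|\le\|f\|_\cD\|g\|_\cD,\quad \|f^>\|_2\le p^{-1/2}\|f\|_\cD .
\]
The first follows from $\|q^jf\|_\cD\le(1+|j|)^{1/2}\|f\|_\cD$. The others, and $\|f\|_2\le\|f\|_\cD$, are immediate from the coefficients. The next lemma is a Gagliardo--Nirenberg inequality on the circle.

\begin{lemma}\label{lem:gn}
If $f$ is strictly causal, then $\|f\|_4^2\le\sqrt2\,\|f\|_2\|f\|_\cD$.
\end{lemma}

\begin{proof}
We have $|f\otimes f|=|f|^2$, and the $n$th coefficient of $f\otimes f$ is a sum of fewer than $n$ terms $f[j]\otimes f[k]$ with $j+k=n$. Parseval's identity and the Cauchy--Schwarz inequality give
\[
\|f\|_4^4\le\sum_{j,k\ge1}(j+k)\|f[j]\|_F^2\|f[k]\|_F^2=2\|f\|_2^2\|f\|_\cD^2.\qedhere
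\]
\end{proof}

\begin{lemma}\label{lem:peak}
Let $\cA$ be continuously differentiable and invertible on the circle, with $\|\partial\cA\|_\infty\le\ell$ and $\|\cA^{-1}\|_2\le\mathsf b$. The largest spectral norm $\mathsf h$ of $\cA^{-1}$ on the circle satisfies $\mathsf h\le\mathsf b+\pi\ell\mathsf b^2$.
\end{lemma}

\begin{proof}
At angular distance $\vartheta$ from a maximizer, the smallest singular value of $\cA$ is at most $1/\mathsf h+\ell\vartheta$. Hence
\[
\mathsf b^2\ge\frac1\pi\int_0^\pi\frac{d\vartheta}{(1/\mathsf h+\ell\vartheta)^2}=\frac{\mathsf h^2}{1+\pi\ell\mathsf h}.
\]
Solving this quadratic inequality gives the claim.
\end{proof}

\begin{lemma}[Hoeffding's inequality in Hilbert space {\cite[Theorem 3.5]{pinelis}}]\label{lem:pinelis}
Consider $N$ independent centered random vectors in a separable Hilbert space, each of norm at most $\mathsf b$. With probability at least $1-\nu$, their average has norm at most $\mathsf b\sqrt{2\log(2/\nu)/N}$.
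\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:lqg}]
Let $\Theta:=\left[\begin{smallmatrix}I\\ C(I-qA)^{-1}B\end{smallmatrix}\right]$ be the transfer function from $u$ to $\zeta$. Since $(I-LC)(I-qA)+LC=I-qF$, we have $S\Theta=q(I-qA)^{-1}B$ and $E\Theta=0$. Since $F+LCA=A$, the last $n_y$ columns of $\Upsilon^{1/2}E$ have determinant $\det(I-qA)/\det(I-qF)$. Block elimination then gives
\[
\det\cA(K)=\frac{\det(I-qA)\det(I+K\Theta)}{\det\Upsilon^{1/2}\,\det(I-qF)} .
\]
For finite history length, the stored history is a nilpotent shift register. The numerator is therefore $\det(I-qA_{\rm cl})$, where $A_{\rm cl}$ is the closed-loop matrix. For $K=K^\star$, the numerator is $\det(I-q(A-B\Klqr))$. This proves the claims about stability and poles.

The estimation error does not depend on the inputs. In steady state $e$ is thus a standard white noise independent of $\eta$, which gives the first equality in \eqref{eq:cost}. With $|x|_P^2:=x^*Px$, the control Riccati equation reads
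\begin{equation}\label{eq:square}
|Cx|_Q^2+|u|_R^2=|u+\Klqr x|_\Lambda^2+|x|_P^2-|Ax+Bu|_P^2 .
\end{equation}
We have $\hat x_{t+1}=A\hat x_t+Bu_t+L\Upsilon^{1/2}e_t$ and $y_{t+1}=C(A\hat x_t+Bu_t)+\Upsilon^{1/2}e_t$, where $e_t$ is independent of $(\hat x_t,u_t)$. Taking steady-state expectations in \eqref{eq:square} at $(\hat x_t,u_t)$ shows that $J^\sigma(K)-\E|u_t+\Klqr\hat x_t|_\Lambda^2$ depends on neither $K$ nor $\sigma$. It therefore equals $J^\star$. Now $u+\Klqr\hat x=\sigma\eta-(K-K^\star)\zeta$, and at each time the two terms on the right are independent. This gives the second equality.

Next apply \eqref{eq:square} with $x=q(I-qA)^{-1}Bu$ and $|q|=1$, away from the poles. The last two terms cancel, so $\Theta^*\cW\Theta=(I+K^\star\Theta)^*\Lambda(I+K^\star\Theta)$. As $G(K^\star)=\Theta(I+K^\star\Theta)^{-1}$, we obtain $G^*\cW G=\Lambda$.

Finally, the derivative of $\Phi$ in a direction $H$ is $-GH\Phi$. By \eqref{eq:cost}, $K^\star$ minimizes $J^1$, so $\ip{G^*\cW\Phi}{H\Phi}=0$ for every controller $H$. Since $H\Phi$ ranges over all strictly causal functions with summable coefficients, $\Pi[G^*\cW\Phi]=0$.
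\end{proof}

\section{Closed-Loop Analysis}\label{app:coord}

\subsection{Proof of Lemma \ref{lem:fixed}}

By Lemma \ref{lem:lqg} and the choice of $r$, both $\cA_\circ(K_\circ^\star)$ and its inverse have finite norm $\|\cdot\|_{[r^2]}$. By the Neumann series in this norm, $\Phi$ is causal and is a bounded Lipschitz function of $(K,E)$ on a fixed neighborhood of $(K_\circ^\star,E_\circ)$. Its derivative in a direction $H$ is $-GH\Phi$. The derivative of $\Psi_i^\sigma$ is therefore a finite sum of terms $\Pi[fHg]$ and $\Pi[fH^*g]$. The factors $f,g$ are bounded Lipschitz functions of $(K,E_i,\cW_i)$, uniformly in $\sigma\in[0,1]$.

For the reference task, $a_\circ=0$ and $b_\circ=I$ at every $K$. Hence $\Psi_\circ^\sigma=\Pi[G_\circ^*\cW_\circ\Phi_\circ]$, which vanishes at $K_\circ^\star$. Its derivative at that point is
\[
\cL H=-\Pi[G_\circ^*\cW_\circ G_\circ H\Phi_\circ]-\Pi\big[G_\circ^*H^*(G_\circ^*\cW_\circ\Phi_\circ)\big]=-\Lambda_\circ H\,\Phi_\circ(K_\circ^\star).
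\]
The second projection is zero because, by Lemma \ref{lem:lqg}, none of its three factors has a positive lag. The operator $\cL$ has a bounded inverse on strictly causal functions, in both $\|\cdot\|_{[r^2]}$ and $\|\cdot\|_2$.

Lipschitz continuity gives $\Psi_i^\sigma(K_\circ^\star)=O(\epsilon)$. Choose $c_*$ so that $\|\cL^{-1}\Psi_i^\sigma(K_\circ^\star)\|_{[r^2]}\le c_*\epsilon/2$ for all admissible tasks. Part (i) now follows from Lipschitz continuity and Lemma \ref{lem:lqg}. On $\cB$, the factors $f,g$ are within $O(\epsilon)$ of their values at the reference. Thus, in either of the two norms,
\begin{equation}\label{eq:linear}
\|\Psi_i^\sigma(K)-\Psi_i^\sigma(K')-\cL(K-K')\|\lesssim\epsilon\|K-K'\|,\qquad K,K'\in\cB .
\end{equation}
For $\epsilon\le c$, the map $K\mapsto K-\cL^{-1}\Psi_\mu^\sigma(K)$ is therefore a $\frac12$-contraction in both norms, and it maps $\cB$ into itself. Its unique fixed point is $K_\mu^\sigma$. Contraction in $\|\cdot\|_2$ gives $\|K-K_\mu^\sigma\|_2\le2\|\cL^{-1}\Psi_\mu^\sigma(K)\|_2$. \qed

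\subsection{Proof of Lemma \ref{lem:coord}}

The first block rows of $\cA_\circ$ and $\cA_i$ agree, so $\Phi_\circ^{-1}\Phi_i=\left[\begin{smallmatrix}I&0\\a_i&b_i\end{smallmatrix}\right]$. Consequently,
\begin{equation}\label{eq:factor}
\Phi_iD_\sigma=ZT_i,\qquad G_i=G_\circ+Z\tau_i .
\end{equation}
Also $\cA_i(K)=\Phi_i^{-1}(I+G_i\delta)$. So $X_i$ is well defined on the closed disk, and
\begin{equation}\label{eq:youla}
\Phi_i(K)=(I-G_iX_i)\Phi_i,\qquad X_i=\delta(I+G_i\delta)^{-1}=\delta\,\Phi_i(K)\Phi_i^{-1}.
\end{equation}
It follows that $\Phi_i(K)D_\sigma=\Phi_iD_\sigma-G_i\xi_iT_i$. Insert this into \eqref{eq:cost} and expand. The quadratic term is $\ip{M_i\xi_i\Sigma_i}{\xi_i}$. The linear term is $-2\ip{G_i^*\cW_i\Phi_iD_\sigma T_i^*}{\xi_i}$, which equals $\ip{g_i}{\xi_i}$ because $D_\sigma T_i^*=\left[\begin{smallmatrix}I&\sigma^2a_i^*\\0&b_i^*\end{smallmatrix}\right]D_\sigma$. This proves \eqref{eq:quad}. Next,
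\[
X_i-X_j=(I+\delta G_i)^{-1}\big[\delta(I+G_j\delta)-(I+\delta G_i)\delta\big](I+G_j\delta)^{-1}=X_i(G_j-G_i)X_j .
\]
Multiplying by $Z$ on the right and using \eqref{eq:factor} proves \eqref{eq:resolvent}.

For $\epsilon\le c$ we have $\ip{M_i\xi_i\Sigma_i}{\xi_i}\asymp\|\xi_i\|_2^2$. If $\E\|\xi_i\|_2^2=\infty$, both sides of \eqref{eq:growth} are infinite. Otherwise, let $\gamma_i$ be any family with $\E\gamma_i=0$ and $\|\gamma_i\|_\infty\lesssim\epsilon$. With $i,j$ drawn independently from $\mu$, identity \eqref{eq:resolvent} gives
\begin{equation}\label{eq:cancel}
|\E\ip{\gamma_i}{\xi_i}|=|\E\ip{\gamma_i}{\xi_i-\xi_j}|\lesssim\epsilon^2\,\E\big[\|\xi_i\|_2\|\xi_j\|_2\big]\le\epsilon^2\,\E\|\xi_i\|_2^2 .
\end{equation}
Average \eqref{eq:quad} and take $\gamma_i=g_i$ to obtain \eqref{eq:growth}. \qed

\subsection{Proof of Lemma \ref{lem:dilation}}

The functions $\delta$, $G_i$, $Z$, and $X_i$ are analytic near the closed disk. The derivative of $X_i$ with respect to $K$ in a direction $H$ is
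\begin{equation}\label{eq:dX}
X_i'(H)=(I+\delta G_i)^{-1}H(I+G_i\delta)^{-1}=(I-X_iG_i)H(I-G_iX_i).
\end{equation}
In particular, $X_i'(\delta\Omega)=X_i\Omega(I-G_iX_i)$. Differentiating $X_i$ with respect to $q$ gives $\partial X_i=X_i'(\partial\delta)-X_i(\partial G_i)X_i$. Together these yield
\[
X_i'(U)=\partial X_i+X_i\Omega+X_i(\partial G_i-\Omega G_i)X_i .
\]
By the definition of $\Omega$, we have $\Omega Z=\partial Z$ and $\Omega G_\circ=\partial G_\circ$. Then \eqref{eq:factor} gives $\partial G_i-\Omega G_i=Z\,\partial\tau_i$. Hence $X_i'(U)Z=\partial(X_iZ)+\xi_i(\partial\tau_i)\xi_i$. \qed

\subsection{Proof of Lemma \ref{lem:key}}

Write $s_i:=\|\xi_i\|_\cD$, $\lambda:=\lambda_{\min}(\Lambda_\circ)$, and $\nabla:=\nabla\hat J^\sigma(K)$. Let $\E$ denote the average over $\cS$. Note that $|X_i|\lesssim\sigma^{-1}|\xi_i|$ and $\|\Omega\|_{[r]}\lesssim1$.

\medskip\noindent\textbf{Distance to the minimizer.} From $\delta=X_i+\delta G_iX_i$ and Lemma \ref{lem:gn},
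\[
\|\delta\|_2^2=\ip\delta{X_i}+\ip\delta{\delta G_iX_i}\lesssim\big(\|\delta\|_2+\|\delta\|_4^2\big)\|X_i\|_2\lesssim\|\delta\|_2(1+\|\delta\|_\cD)\|X_i\|_2 .
\]
Therefore every $K$ of finite history length that stabilizes task $i$ satisfies
\begin{equation}\label{eq:dist}
\|\delta\|_2\lesssim\sigma^{-1}Y^{1/2}\|\xi_i\|_2 .
\end{equation}

\noindent\textbf{Derivative along $U$.} By \eqref{eq:quad} and Lemma \ref{lem:dilation}, the derivative of $\hat J^\sigma$ along $U$ is
\[
\E\ip{g_i+2M_i\xi_i\Sigma_i}{\ \partial\xi_i+\xi_i(\partial\tau_i)\xi_i}.
\]
Its main part is $2\,\E\ip{\Lambda_\circ\xi_i}{\partial\xi_i}\ge2\lambda\,\E s_i^2$. The four remaining parts satisfy
\begin{align*}
|\E\ip{g_i}{\partial\xi_i}|=|\E\ip{\partial g_i}{\xi_i}|&\lesssim\epsilon^2\,\E s_i^2&&\text{by \eqref{eq:cancel}},\\
|\ip{g_i}{\xi_i(\partial\tau_i)\xi_i}|&\lesssim\epsilon^2s_i^2,\\
|\ip{M_i\xi_i\Sigma_i-\Lambda_\circ\xi_i}{\partial\xi_i}|&\lesssim\epsilon s_i^2,\\
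|\ip{M_i\xi_i\Sigma_i}{\xi_i(\partial\tau_i)\xi_i}|&\lesssim\epsilon\|\xi_i\|_2\|\xi_i\|_4^2\lesssim\epsilon\beta s_i^2&&\text{by Lemma \ref{lem:gn}}.
\end{align*}
Since $\epsilon(1+\beta)\le c$, the derivative along $U$ is at least $\lambda\,\E s_i^2$.

\medskip\noindent\textbf{Truncation to history length $p$.} The inner product $\ip\nabla U$ is the derivative along $U-U^>$, so we must bound the derivative along $U^>$. We have $\delta^>=-(K_{\hat\mu}^\sigma)^>$ and $K_{\hat\mu}^\sigma=O(1)$. Hence
\[
\|U^>\|_\infty\lesssim r^{-p}+\sum_{j=1}^p\|\delta[j]\|_F\sum_{k>p-j}\|\Omega[k]\|_F\lesssim r^{-p}+\sum_{j=1}^pr^{j-p}\|\delta[j]\|_F\lesssim r^{-p}+\|\delta\|_2 .
\]
By \eqref{eq:dX}, the derivative of $\xi_i$ along $U^>$ is $\omega_i:=(I-X_iG_i)U^>(Z-G_i\xi_i)$. Lemma \ref{lem:gn} gives
\[
\|\omega_i\|_2\lesssim\sigma^{-1}\|U^>\|_\infty(1+\|\xi_i\|_4^2)\lesssim\sigma^{-1}(r^{-p}+\|\delta\|_2)(1+\beta s_i)\le\sigma^{-1}\big(r^{-p}+\|\delta\|_2+(1+m)\beta s_i\big),
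\]
and $\|\delta\|_2\lesssim\sigma^{-1}(1+m)s_i$ by \eqref{eq:dist}. The function $\omega_i$ has only lags greater than $p$, because its outer factors are causal. On those lags,
\[
\|(g_i+2M_i\xi_i\Sigma_i)^>\|_2\lesssim r^{-p}+p^{-1/2}s_i .
\]
So there is $C'$, depending only on $(\cT_\circ,r,\sigma,m,\beta)$, with
\[
|\ip{g_i+2M_i\xi_i\Sigma_i}{\omega_i}|\le C'(r^{-p}+p^{-1/2}s_i)(r^{-p}+s_i)\le\tfrac\lambda2s_i^2+C_1r^{-2p}.
\]
The last step uses Young's inequality and $C'p^{-1/2}\le\lambda/4$. Both are ensured by taking $C_1$ large and $p\ge C_1$. We conclude that $\ip\nabla U\ge\frac\lambda2\E s_i^2-C_1r^{-2p}$.

\medskip\noindent\textbf{Conclusion.} By \eqref{eq:dist}, $|\ip\nabla{\delta\Omega}|\lesssim\sigma^{-1}Y^{1/2}\|\nabla\|_2(\E\|\xi_i\|_2^2)^{1/2}$. Young's inequality gives
\[
|\ip\nabla{\delta\Omega}|\le\tfrac\lambda4\E\|\xi_i\|_2^2+\kappa Y\|\nabla\|_2^2
\]
with $\kappa\asymp\sigma^{-2}$. Subtract this from the lower bound on $\ip\nabla U$, and use $s_i\ge\|\xi_i\|_2$ and \eqref{eq:growth}. The result is \eqref{eq:key}. Neither $c_1$ nor $\kappa$ depends on $m$ or $\beta$. \qed

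\section{Policy Gradient Bounds}\label{app:pg}

\subsection{Proof of Theorem \ref{thm:indep}}

Global optimality follows from \eqref{eq:growth}. On $\cB$, since $a_i^*$ has no positive lags,
\[
\Psi_i^\sigma-\Psi_i^0=\sigma^2\big[0\ \ \Pi[M_ia_i^*]\big]=\sigma^2\big[0\ \ \Pi[(M_i-\Lambda_\circ)a_i^*]\big]=O(\sigma^2\epsilon^2).
\]
Thus $\|\Psi_\mu^0(K_\mu^\sigma)\|_2\lesssim\sigma^2\epsilon^2$, and Lemma \ref{lem:fixed}(ii) gives the first bound in \eqref{eq:close}.

Now take $\sigma=1$ and let $\mu$ be the point mass at task $i$. By \eqref{eq:cost}, the only minimizer of $J_i^1$ is $K_i^\star$. Hence $K_i^\star\in\cB$ and $\Psi_i^1(K_i^\star)=0$. By convexity $\bar K\in\cB$, so $h_i\lesssim\epsilon$. Averaging \eqref{eq:linear} over $i\in\cS$, with $K=\bar K$ and $K'=K_i^\star$, gives $\|\Psi_{\hat\mu}^1(\bar K)\|_2\lesssim\epsilon^2$. Therefore $\|K_{\hat\mu}^1-\bar K\|_2\lesssim\epsilon^2$, and the first bound in \eqref{eq:close} extends this to all $\sigma$. The last claim of the theorem is \eqref{eq:loc3} below at $K=K_{\hat\mu}^0$. \qed

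\begin{lemma}\label{lem:local}
There is $c_0\asymp1$ such that every controller with $\|K-K_\circ^\star\|_\infty\le c_0$ stabilizes all admissible tasks and satisfies
\begin{align}
|J_i(K)-J_i(K')|&\lesssim\|K-K'\|_2\qquad\text{for }K'\in\cB,\label{eq:loc1}\\
J_\mu(K)-\inf J_\mu&\lesssim\|K-K_\mu^0\|_2^2\qquad\text{for every }\mu,\label{eq:loc2}\\
\big|(J_i(K)-J_i^\star)^{1/2}-h_i\big|&\lesssim\epsilon^2+\|K-\bar K\|_2 .\label{eq:loc3}
\end{align}
\end{lemma}

\begin{proof}
By the maximum principle, $\cA_i(K)$ is within $c_0+\epsilon$ of $\cA_\circ(K_\circ^\star)$ on the closed disk. So $K$ is stabilizing and $\|\Phi_i(K)\|_\infty\lesssim1$. The identity $\Phi_i(K)-\Phi_i(K')=-G_i(K')(K-K')\Phi_i(K)$ gives $\|\Phi_i(K)-\Phi_i(K')\|_2\lesssim\|K-K'\|_2$, and hence \eqref{eq:loc1}. In the coordinates centered at $K_\mu^0$, \eqref{eq:youla} gives $\|\xi_i\|_2\lesssim\|K-K_\mu^0\|_2$. So \eqref{eq:loc2} follows from \eqref{eq:growth}. By \eqref{eq:cost}, the left side of \eqref{eq:loc3} is at most a constant times
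\[
\|K-\bar K\|_2+\|\bar K-K_i^\star\|_\infty\|\Phi_i(K)-\Phi_i(K_i^\star)\|_2\lesssim\|K-\bar K\|_2+\epsilon\big(\|K-\bar K\|_2+\epsilon\big).
\]
Here we used $\bar K,K_i^\star\in\cB$ and $\Lambda_i=M_i(K_i^\star)=O(1)$.
\end{proof}

We take $\epsilon$ small enough that $c_*\epsilon\le c_0/2$, so that this lemma applies on $\cB$ with a margin.

\subsection{Proof of Theorem \ref{thm:main}}

We use the coordinates centered at $K_{\hat\mu}^\sigma$ and first analyze a single step.

\begin{lemma}\label{lem:step}
Given $m,\beta>0$, there is $C_2\ge1$, depending only on $(\cT_\circ,r,\sigma,m,\beta)$, such that the following holds for every $K$ of history length $p$ with $\|\delta\|_\cD\le m$.
\begin{enumerate}
\item[(i)] If $K$ stabilizes task $i$ and $\|\xi_i\|_2\le\beta$, then $\|\xi_i\|_\infty\le C_2p$.
\item[(ii)] Suppose that the hypothesis of {\rm(i)} holds for all $i\in\cS$ and that $\alpha\le1/(C_2p^3)$. Then the segment from $K$ to $K^+:=K-\alpha\nabla\hat J^\sigma(K)$ stabilizes all tasks in $\cS$, and $f(K^+)\le f(K)-\frac\alpha2\|\nabla\hat J^\sigma(K)\|_2^2$.
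\end{enumerate}
\end{lemma}

\begin{proof}
In this proof only, hidden constants may also depend on $(\sigma,m,\beta)$. By \eqref{eq:youla}, $\|\Phi_i(K)\|_2\lesssim1$. By Cauchy--Schwarz, $\|\partial K\|_\infty\le p\|K\|_\cD\lesssim p$, and $\|\partial E_i\|_\infty\lesssim1$. Lemma \ref{lem:peak} therefore gives $\|\Phi_i(K)\|_\infty\lesssim p$. The function $G_i$ has the bounded left inverse $[I\ \ 0]\Phi_i^{-1}$. So \eqref{eq:youla} gives $|\xi_i|\lesssim1+|\Phi_i(K)|$, which proves (i).

Let $H$ have history length $p$, so that $\|H\|_\infty\le\sqrt p\,\|H\|_2$. The first two derivatives of $\Phi$ along $H$ are $-GH\Phi$ and $2GHGH\Phi$. The first two derivatives of $J_i^\sigma$ at $K$ along $H$ are thus bounded, up to constants, by
\[
\|\Phi_i(K)\|_3^3\|H\|_\infty\lesssim p^{3/2}\|H\|_2\qquad\text{and}\qquad\|\Phi_i(K)\|_4^4\|H\|_\infty^2\lesssim p^3\|H\|_2^2 .
\]
In particular, $\|\nabla\hat J^\sigma(K)\|_2\lesssim p^{3/2}$. For $K+H$ on the segment, $\|G_i(K)H\|_\infty\lesssim\alpha p^3$, which is at most $1/2$ if $C_2$ is large. Since $\cA_i(K+H)=\cA_i(K)(I+G_i(K)H)$, the maximum principle shows that $K+H$ is stabilizing, with $|\Phi_i(K+H)|\le2|\Phi_i(K)|$. The second-derivative bound therefore holds along the whole segment, and Taylor's formula gives the decrease.
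\end{proof}

Write $f_n$, $Y_n$, $\delta_n$, and $\nabla_n$ for the values of $f$, $Y$, $\delta$, and $\nabla\hat J^\sigma$ at $K_n$. Note that $0\le f_0\le\Delta$. Below, $\Gamma',\Gamma'',\Gamma'''$ are constants with the same dependencies as $\Gamma$, and $\Gamma$ is chosen last.

\medskip\noindent\textbf{Choice of $m$ and $\beta$.} Since $\|\delta_0\|_\cD\lesssim1+m_0$, we can fix $m$, depending only on $(\cT_\circ,r,\sigma,\Delta,m_0)$, with $m^2\ge2Y_0e^{6\kappa\Delta}$. Call a controller of history length $p$ \emph{regular} if it stabilizes all tasks in $\cS$ and has $f\le\Delta$ and $Y\le m^2$. By \eqref{eq:growth}, there is $\beta_0\asymp\sqrt\Delta$ such that every regular controller satisfies $\frac1N\sum_{i\in\cS}\|\xi_i\|_2^2\le\beta_0^2$.

In case (a), this gives $\max_i\|\xi_i\|_2\le\beta:=\sqrt N\beta_0$. In case (b), pick $j\in\cS$ with $\|\xi_j\|_2\le\beta_0$. Lemma \ref{lem:step}(i), applied with $(m,\beta_0)$, and \eqref{eq:resolvent} give
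\[
\|\xi_i-\xi_j\|_2\lesssim\epsilon\|\xi_j\|_\infty\|\xi_i\|_2\le C_2\,\epsilon p\,\|\xi_i\|_2 .
\]
If $\epsilon p\le1/\Gamma$ with $\Gamma$ large, the left side is at most $\frac12\|\xi_i\|_2$. Hence $\max_i\|\xi_i\|_2\le\beta:=2\beta_0$.

In both cases $\epsilon(1+\beta)$ is as small as Lemma \ref{lem:key} requires. Thus, for $\Gamma$ large, Lemmas \ref{lem:key} and \ref{lem:step}(ii) apply with parameters $(m,\beta)$ at every regular controller. Set $\underline f:=2C_1r^{-2p}/c_1$.

\medskip\noindent\textbf{Controllers of very small gap.} We have $\|\delta\|_\cD^2\le p\|\delta\|_2^2+\|\delta^>\|_\cD^2$. By \eqref{eq:dist} and \eqref{eq:growth}, every common stabilizing controller of history length $p$ therefore satisfies
\begin{equation}\label{eq:Yf}
\|\delta\|_2^2\lesssim\sigma^{-2}Yf,\qquad Y-1\lesssim\sigma^{-2}p\,Yf+r^{-2p}.
\end{equation}
The constant $C_1$ does not depend on $p$, so $p\underline f\to0$ as $p\to\infty$. For $p\ge\Gamma$, the inequality $f<\underline f$ then implies $Y-1\le Y/4+1/2$, that is, $Y\le2\le m^2$.

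\medskip\noindent\textbf{Invariance.} We show by induction that all iterates are regular and that $f_n$ is nonincreasing. The controller $K_0$ is regular. If $K_n$ is regular, Lemma \ref{lem:step} shows that $[K_n,K_{n+1}]$ is stabilizing and that
\begin{equation}\label{eq:descent}
\alpha\|\nabla_n\|_2^2\le2(f_n-f_{n+1}).
\end{equation}
If $f_n<\underline f$, then $f_{n+1}<\underline f$, and $K_{n+1}$ is regular by the previous paragraph. Suppose instead that $f_n\ge\underline f$. Using \eqref{eq:key}, the bound $\alpha\|\nabla_n\|_\cD^2\le\alpha p\|\nabla_n\|_2^2\le\|\nabla_n\|_2^2$, and then \eqref{eq:descent}, we get
\begin{align*}
Y_{n+1}&=Y_n-2\alpha\ip{\nabla_n}{\partial\delta_n}+\alpha^2\|\nabla_n\|_\cD^2\\
&\le Y_n\big(1+3\kappa\alpha\|\nabla_n\|_2^2\big)-\alpha c_1f_n\ \le\ Y_ne^{6\kappa(f_n-f_{n+1})}-\alpha c_1f_n .
\end{align*}
Since $f_{n+1}\ge0$, the quantity $\cV_n:=Y_ne^{6\kappa f_n}-1$ obeys
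\begin{equation}\label{eq:lyap}
\cV_{n+1}\le\cV_n-\alpha c_1f_n .
\end{equation}
All earlier iterates also have $f\ge\underline f$, so \eqref{eq:lyap} holds at all earlier steps. Hence $Y_{n+1}\le1+\cV_0\le m^2$, and $K_{n+1}$ is regular.

\medskip\noindent\textbf{Linear rate.} Suppose that $f_n\ge\underline f$, so that $f_n\ge r^{-2p}$. By \eqref{eq:Yf} and regularity,
\[
f_n\le\cV_n=(Y_n-1)e^{6\kappa f_n}+\big(e^{6\kappa f_n}-1\big)\le\Gamma'p\,f_n .
\]
Then \eqref{eq:lyap} gives $\cV_{n+1}\le\big(1-\alpha c_1/(\Gamma'p)\big)\cV_n$. Once $f_n<\underline f$, it stays below $\underline f$. Thus, for all $n$,
\[
f_n\le m^2e^{-\alpha c_1n/(\Gamma'p)}+\underline f .
\]
Since $K_{\hat\mu}^\sigma$ is a global minimizer, this proves \eqref{eq:rate}.

\medskip\noindent\textbf{Performance without exploration.} Take $\Gamma\ge2\Gamma'\log(r)/c_1$. For $n\ge\Gamma p^2/\alpha$, the last display and \eqref{eq:Yf} give
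\begin{equation}\label{eq:final}
\|K_n-K_{\hat\mu}^\sigma\|_2\le\Gamma''r^{-p}.
\end{equation}
Then $\|\delta_n\|_\infty\le\sqrt p\,\|\delta_n\|_2+\|\delta_n^>\|_\infty\le\Gamma'''\sqrt p\,r^{-p}$, which is at most $c_0/2$ for $p\ge\Gamma$. So Lemma \ref{lem:local} applies to $K_n$, and $K_n$ stabilizes every admissible task. Combining \eqref{eq:final} and \eqref{eq:close} with \eqref{eq:loc2} gives \eqref{eq:deploy}. Combining them with \eqref{eq:loc3} gives \eqref{eq:taskgap}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

\noindent\textbf{The tasks.} Let $\theta:=\epsilon/65$ and $\varphi(q):=1+4q^2$. Consider the two tasks
\[
y_{t+1}=\pm\theta(u_t+4u_{t-2})+v_{t+1},\qquad W=0,\qquad V=Q=R=1,
\]
with state $x_t=(u_{t-1},u_{t-2},u_{t-3})$. The reference task has $\theta=0$. Its matrices $F$ and $A-B\Klqr$ are nilpotent, so $r=2$ is allowed. Here $L=0$ and $E_\pm=[\mp\theta\varphi\ \ 1]$, so $\|E_\pm-E_\circ\|_{[4]}=65\theta=\epsilon$. The two tasks share $A$, $B$, $C^\top QC$, and $L=0$, and hence also $K^\star$. Both have $J^\star=1$. For $K=[K_u\ \ K_y]$,
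\begin{equation}\label{eq:example}
\chi_\pm:=\det\cA_\pm(K)=1+K_u\pm\theta\varphi K_y,\qquad
\Phi_\pm(K)=\frac1{\chi_\pm}\begin{bmatrix}1&-K_y\\ \pm\theta\varphi&1+K_u\end{bmatrix}.
\end{equation}

\noindent\textbf{The invariant.} If $K$ stabilizes both tasks, then $\chi_+/\chi_-$ has a holomorphic logarithm on the unit disk that vanishes at $0$. Let $\ell(K)$ be its value at $q=\mathrm i/2$. Since $\varphi(\mathrm i/2)=0$, we have $\ell(K)\in2\pi\mathrm i\,\mathbb Z$. By continuity, $\ell$ is constant along polygonal paths of common stabilizing controllers.

\medskip\noindent\textbf{The initial controller.} Let
\[
\psi(q):=1+2\sin(\pi/12)\,q+4\big(1-\cos(\pi/12)\big)q^2 .
\]
Then $|\psi-1|<0.66$ on the closed disk, and $\psi(\pm\mathrm i/2)=e^{\pm\mathrm i\pi/12}$. Hence $q\varphi$ divides $\psi^{24}-1$. Define $K_0$ by $K_u:=(\psi^{24}-1)/2$ and $K_y:=K_u/(\theta\varphi)$. It has history length $48$, with $\chi_+=\psi^{24}$ and $\chi_-=1$. So $K_0$ stabilizes both tasks and $\ell(K_0)=2\pi\mathrm i$. By \eqref{eq:example}, both costs are at most an absolute constant times $\theta^{-2}$.

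\medskip\noindent\textbf{The lower bound.} Let $K$ stabilize both tasks, and suppose that $\|K_y/\chi_+\|_2\le1/(4\theta)$. On $|q|\le1/2$ we have $|\varphi|\le2$. Since $K_y/\chi_+$ is strictly causal, Cauchy--Schwarz gives $|K_y/\chi_+|\le\|K_y/\chi_+\|_2/\sqrt3$ there. Therefore
\[
|\chi_-/\chi_+-1|=2\theta\,|\varphi|\,|K_y/\chi_+|\le1/\sqrt3\qquad\text{for }|q|\le1/2,
\]
which forces $\ell(K)=0$. Every $K$ joined to $K_0$ thus has $\|K_y/\chi_+\|_2^2>1/(16\theta^2)$. At $\sigma=0$ this is the input variance in the task with the plus sign, whose output variance is at least $1=J^\star$. By \eqref{eq:cost}, the gap of that task is no smaller for $\sigma>0$. Since both tasks have the same optimal controller, $\hat J^\sigma(K)-\inf\hat J^\sigma\ge1/(32\theta^2)$. \qed

\section{Generalization Bound}\label{app:gen}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The controller $K':=K_\cP^\sigma\in\cB$ does not depend on the sample. For $i\in\cS$, the vectors $\Psi_i^\sigma(K')$ are independent and centered, with $\|\Psi_i^\sigma(K')\|_2\lesssim\epsilon$. The numbers $J_i(K')-J_\cP(K')$ are also independent and centered. They have size $\lesssim\epsilon$, because $J_i(K')$ is Lipschitz in $(E_i,\cW_i)$.

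Put $t:=\epsilon\sqrt{\log(4/\nu)/N}$ and apply Lemma \ref{lem:pinelis} twice. With probability at least $1-\nu$,
\[
\|\Psi_{\hat\mu}^\sigma(K')\|_2\lesssim t\qquad\text{and}\qquad|\hat J(K')-J_\cP(K')|\lesssim t .
\]
On this event, Lemma \ref{lem:fixed}(ii) and \eqref{eq:final} give $\|K_n-K'\|_2\lesssim t+\Gamma''r^{-p}$. As shown in the proof of Theorem \ref{thm:main}, Lemma \ref{lem:local} applies to $K_n$, which gives stability on the support of $\cP$. Bound \eqref{eq:gengap} follows from \eqref{eq:loc1}. Finally, \eqref{eq:close} gives $\|K_n-K_\cP^0\|_2\lesssim t+\sigma^2\epsilon^2+\Gamma''r^{-p}$, and \eqref{eq:loc2} with $\mu=\cP$ yields \eqref{eq:excess}.
\end{proof}

\end{document}
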